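# Error Bounds from the Quotient Alone for Approximate Abstractions of Monotone Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate differential equivalence replaces a system of ordinary differential equations (ODEs) by a smaller quotient. Its error certificate is computed on the full model and holds up to a fixed time. We ask whether the quotient alone can certify the error at all times. We consider monotone networks, whose derivatives are nonnegative combinations of odd powers, up to degree $d$, of differences of variables. States lie in $[0,1]$, coefficients have relative tolerance $\eta$, and the quotient has $m$ variables besides its constant sources. We prove that (i) for step responses the worst-case error is of order $\min\{1,\eta(1+d+\dots+d^{\lceil m/2\rceil-1})\}$; (ii) for other trajectories the upper bound persists with a factor read off the quotient solution; and (iii) for affine networks, arbitrary initial conditions that are constant on blocks, and a tolerance $\eta_H\le1$ for each block $H$, the worst-case error is of order $\min\{1,\sqrt m\sum_H\eta_H\}$. In (i) and (iii) the upper and lower bounds match up to absolute constants. They do not depend on the size of the model, the magnitude of its coefficients, or the time horizon.

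## 1 Introduction

Differential equivalences partition the variables of an ODE system so that one equation per block suffices [2]. Exact equivalences are destroyed by arbitrarily small changes of the parameters. Cardelli, Tribastone, Tschaikowski and Vandin [3] therefore perturb the model into an exactly reducible *reference model*. They compute a radius $\delta$ and an *amplifier* $\lambda$ such that a perturbation of size at most $\delta$ causes an error at most $\lambda$ times as large. Both numbers come from a linearization of the unreduced system, and $\delta$ shrinks as the time horizon grows.

The case study of [3] suggests that this effort may be avoidable. For a tree-shaped circuit with component tolerances, the reported amplifier is $7.78$ at each depth from 4 to 7, although the model doubles with every level. At depth 8 the computation times out, although the quotient has only eight equations. This leads to our question: *is there an amplifier that depends only on the size of the quotient and is valid forever, and how large must it be?*

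We study it for a class of polynomial ODEs that includes the circuits of [3], circuits with polynomial resistors, and the backward Kolmogorov equations of Markov chains (Section 2). Tolerances are relative, as they are for electronic components (Section 3). Section 4 determines the best amplifier in three cases, up to absolute constants. Here $m$ counts the blocks that are not constant sources.

| Degree | Initial condition (constant on blocks) | Best amplifier |
|---|---|---|
| odd $d\ge3$ | step response | $d^{\lceil m/2\rceil-1}$ |
| $1$ | step response | $m$ |
| $1$ | arbitrary | $m^{3/2}$ |

The first two rows follow from one explicit formula. For nonlinear networks with arbitrary initial conditions the formula gains a factor that is computed from the quotient trajectory; we do not bound this factor a priori. Section 5 applies the formula to the circuits of [3].

These are not statements about perturbing a system of $m$ equations. The variables within a block may be arbitrarily many and arbitrarily coupled. Seen from the quotient, they are a hidden memory that can vary the perturbation over time.

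*Further related work.* The method of [3] is developed further in [4]. Approximate constrained lumping has error bounds on compact time intervals [7]. Differential hulls enclose a model between bounding ODE systems [13]. We also use differential inequalities, but give the enclosure explicitly in terms of the quotient solution.

For Markov chains, the a priori aggregation bound of [8] grows linearly in time. The general bound of [12], for relative errors in exit rates and additive errors in jump probabilities, tends to one. Time-uniform bounds such as those in [15] require a rate of ergodicity. Closest in spirit are O'Cinneide's entrywise perturbation theorem [9] and the support bound of Owen and Horowitz [11]. These limit the sensitivity of a *stationary* distribution by the number of perturbed states. Our bounds count blocks instead of states, hold throughout the transient, and in the first row apply to nonlinear dynamics.

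*Notation and basic definitions.* The norm $\|\cdot\|$ is the maximum norm, and $z_\pm=\max(\pm z,0)$. For a partition $\mathcal H$, the block containing $i$ is $[i]$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

## 2 Background

We use two notions from [2]. A partition of the variables is a *backward differential equivalence* (BDE) if related variables have equal derivatives at every state that is constant on blocks. It is a *forward differential equivalence* (FDE) if the derivatives of the block sums depend only on the block sums.

**Definition 1 (Monotone network).** Let $d$ be odd. A monotone network of degree at most $d$ is a system
$$\dot x_i=\sum_{j\ne i}\ \sum_{k=1,3,\dots,d}a_{ijk}\,(x_j-x_i)^k,\qquad 1\le i\le n,$$
with all $a_{ijk}\ge0$. A variable $x_i$ is a *source* if all its coefficients vanish. The network is *affine* if $d=1$, in which case we drop the index $k$.

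The largest coordinate never increases and the smallest never decreases. Solutions therefore exist for all $t\ge0$, and after rescaling we may assume that they lie in $[0,1]^n$.

A *step response* is a solution in which all variables other than the sources start at $0$. It is nondecreasing, because $\dot x(0)\ge0$ and $\dot x$ solves a linear system with nonnegative off-diagonal coefficients.

**Example 1.** Our running example has the source $x_1=1$ and
$$\dot x_2=0.99(x_1-x_2)+(x_1-x_2)^3,\qquad \dot x_3=1.01(x_1-x_3)+(x_1-x_3)^3+5(x_2-x_3).$$
The partition $\{\{x_1\},\{x_2,x_3\}\}$ is not a BDE.

## 3 Approximate Differential Equivalences with Relative Tolerance

*Definitions.* The $\varepsilon$-BDE of [3] compares coefficients additively. No small bound valid at all times can follow from that alone: starting at $0$, the solutions of $\dot x=\varepsilon(1-x)$ and $\dot x=0$ drift apart by $1$. We therefore compare ratios.

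**Definition 2 (Approximate quotient).** Fix a monotone network and a partition $\mathcal H$. A monotone network
$$\dot u_H=\sum_{G\ne H}\ \sum_{k=1,3,\dots,d} q_{HGk}\,(u_G-u_H)^k,\qquad H\in\mathcal H,$$
is a *quotient with tolerances* $(\eta_H)$ if
$$e^{-\eta_H}q_{HGk}\le\sum_{j\in G}a_{ijk}\le e^{\eta_H}q_{HGk}\qquad\text{for all } i\in H,\ G\neq H\text{ and }k.\tag{1}$$
The number of its non-source blocks is $m\ge1$. Sums and maxima of tolerances range over these blocks, and $\eta=\max_H\eta_H$.

Couplings inside a block are unrestricted.

*Reference model.* Rescale the coefficients between blocks so that each sum in (1) equals $q_{HGk}$. Each coefficient changes by a factor in $[e^{-\eta},e^\eta]$, and $\mathcal H$ becomes an exact BDE whose quotient is $u$. This is our reference model; the framework of [3] allows such alternatives to its least-squares choice. For solutions with values in $[0,1]$, the error is
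$$\operatorname{err}(t)=\max_i|x_i(t)-u_{[i]}(t)|.$$

**Example 2.** Example 1 has the quotient $\dot u=(1-u)+(1-u)^3$, with $m=1$ and $\eta=-\ln0.99$.

Some restriction on the dynamics is necessary. If a polynomial system has a nonconstant periodic solution, multiplying all coefficients by $e^\eta$ eventually puts the two solutions out of phase, however small $\eta>0$ is.

## 4 Error Bounds

All proofs are in the appendices.

*Polynomial networks.* We measure how far the quotient trajectory is from being monotone by
$$\ell(t)=\min\{\ell_+(t),\ell_-(t)\},\qquad \ell_\pm(t)=\int_0^t\max_H(\dot u_H(s))_\pm\,ds,$$
and we set
$$\beta=2\eta\,\bigl(1+d+\dots+d^{\lceil m/2\rceil-1}\bigr).$$

**Theorem 1.** *For every monotone network of degree at most $d$, every quotient with tolerance $\eta$, and every $t\ge0$,*
$$\operatorname{err}(t)\le\operatorname{err}(0)+2\sinh(\beta)\,(1+\ell(t)).$$
*In particular, if $u$ is a step response and $\operatorname{err}(0)=0$, then $\operatorname{err}(t)\le2\sinh\beta$ for all $t$.*

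The proof bends the state axis by a concave function whose corners travel with the quotient variables. Each corner compensates for the tolerance of the block that sits on it.

**Example 3.** For the step response of Example 1, the error is below $0.041$ at all times.

The dependence on $m$, $d$ and $\eta$ cannot be improved, even by choosing another reference model.

**Theorem 2.** *Let $m\ge1$, let $d$ be odd, let $\eta>0$, and let $\gamma<\tanh(\beta/2)$. There are a monotone network and a quotient with these parameters, and a step response with $\operatorname{err}(0)=0$, in which two variables of one block eventually differ by more than $\gamma$.*

The worst-case error of step responses thus lies between $\frac12\tanh(\beta/2)$ and $\min\{1,2\sinh\beta\}$.

*Affine networks.* For $d=1$ the term $\ell(t)$ can be eliminated, whatever the trajectory.

**Theorem 3.** *There is an absolute constant $C$ such that, for every affine monotone network, every quotient with tolerances $(\eta_H)$, and every $t\ge0$,*
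$$\operatorname{err}(t)\le\operatorname{err}(0)+C\sqrt m\sum_H\eta_H.$$

This is tight for every distribution of the tolerances over the blocks.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $m\ge1$ and $(\eta_H)\in[0,1]^m$ there are an affine monotone network, a quotient with these tolerances, and solutions with $\operatorname{err}(0)=0$, in which two variables of one block differ at some time by at least $c\min\{1,\sqrt m\sum_H\eta_H\}$.*

In particular, the factor $1+\ell(t)$ cannot simply be deleted from Theorem 1.

Transposition gives the forward version, which covers monomolecular reaction networks and the transient distributions of Markov chains.

**Corollary 1.** *Assume (1) with $d=1$. Let $\dot x_j=\sum_{i\neq j}(a_{ij}x_i-a_{ji}x_j)$ and $\dot u_G=\sum_{H\neq G}(q_{HG}u_H-q_{GH}u_G)$. If $x(0)$ is a probability vector with block sums $u(0)$, then for all $t\ge0$,*
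$$\sum_{G\in\mathcal H}\Bigl|\sum_{j\in G}x_j(t)-u_G(t)\Bigr|\le2C\sqrt m\sum_H\eta_H.$$

**Remark 1.** Our constant $C$ is large, so Theorem 3 settles an order of growth. For numerical certificates, Theorem 1 is the one to use.

## 5 Evaluation

The H-tree model of [3] is an affine monotone network with a 2 V source. For depth $N$, grouping the voltages by level gives $m=N$. Each coefficient has the form $1/(RC)$. The component tolerance of $0.01\%$ used there hence gives $\eta=-2\ln(1-10^{-4})$ with respect to the nominal circuit.

For initially discharged capacitors, Theorem 1 bounds the error by $4\sinh\beta$ volts. The table evaluates this formula, rounded up. Its last row concerns a variant in which every term also has a cubic part, with the same tolerance and a nominal value depending only on the level.

| $N$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $d=1$ (mV) | 1.61 | 3.21 | 4.81 | 6.41 |
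| $d=3$ (mV) | 1.61 | 6.41 | 20.9 | 64.1 |

*Discussion.* The bounds in [3] range from about $0.17$ to $3.3$ mV. They concern individual sampled circuits with $N\le7$ and a horizon of 7 time units. The initial voltages are not specified there, so the comparison is only indicative. Our bounds are mostly larger. In exchange, they cover every circuit within tolerance at all times, include $N=8$, and require no integration.

## 6 Conclusion

For step responses of monotone polynomial networks, and for all trajectories of affine ones, the worst-case amplification of relative tolerances is determined by the degree and the size of the quotient. We leave open whether such a bound exists for arbitrary trajectories of nonlinear networks. By Theorem 1, it would suffice to bound $\sup_t\ell(t)$ in terms of $m$ and $d$.

## Appendix A. Proofs for Polynomial Networks

### Proof of Theorem 1

Let $y_1(t)\le\dots\le y_m(t)$ be the sorted values of the non-source variables of $u$. Weighted sums of sorted states are used as Lyapunov functions in [5]; here they build a supersolution. Since $u$ is analytic, the order of its coordinates is locally constant outside a discrete set of times. All derivatives below are taken outside such a set.

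*Slopes.* Put $h=\lceil m/2\rceil$, $b_0=0$ and $b_{j+1}=db_j+2\eta$, so that $b_h=\beta$. Define $s_r=\exp(b_{h-r})$ for $0\le r\le h$ and $s_r=\exp(-b_{r-h})$ for $h\le r\le m$. Then $e^\beta=s_0\ge\dots\ge s_m\ge e^{-\beta}$ and $s_m\le1$. For $1\le r\le m$ the recursion gives
$$g_r:=e^{\eta}\max(s_r,s_r^d)=e^{-\eta}\min(s_{r-1},s_{r-1}^d)\in[s_r,s_{r-1}].\tag{2}$$

With $\kappa_r=s_{r-1}-s_r$, define
$$F_t(z)=s_mz+\sum_r\kappa_r\min(z,y_r(t)),\qquad c(t)=(1-F_0(1))_++\sum_r\kappa_r\int_0^t(\dot y_r)_-\,ds,$$
and $v_H(t)=F_t(u_H(t))+c(t)$. The function $F_0$ is concave with $F_0(0)=0$. Hence $F_0(z)+c(0)\ge z$ on $[0,1]$, and $v(0)\ge u(0)$.

*Supersolution.* We claim that for every $i\in H$,
$$\sum_{j,k}a_{ijk}(v_{[j]}-v_H)^k\le\dot v_H.\tag{3}$$
If $H$ is a source, the left side vanishes by (1). The right side is nonnegative because $\frac{d}{dt}\min(u_H,y_r)\ge-(\dot y_r)_-$.

Otherwise $u_H=y_r$ locally for some $r$. If $u_G\ge u_H$, then $0\le v_G-v_H\le s_r(u_G-u_H)$. If $u_G<u_H$, then $v_G-v_H\le s_{r-1}(u_G-u_H)<0$. Terms with $j\in H$ vanish. By (1) and (2), the left side of (3) is therefore at most
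$$g_r\sum_{G,k}q_{HGk}(u_G-u_H)^k=g_r\dot y_r.$$
On the other hand, $F_t(y_r)=s_{r-1}y_r+\sum_{p<r}\kappa_py_p$. Since $0\le s_{r-1}-g_r\le\kappa_r$,
$$\dot v_H-g_r\dot y_r=(s_{r-1}-g_r)\dot y_r+\sum_{p<r}\kappa_p\dot y_p+\dot c\ge0.$$
This proves (3).

*Comparison.* The function $w=\max_i(x_i-v_{[i]})$ is locally Lipschitz. If $i$ attains the maximum, then $x_j-x_i\le v_{[j]}-v_{[i]}$ for all $j$. Odd powers are increasing, so (3) gives $\dot x_i\le\dot v_{[i]}$. Thus $\dot w\le0$ almost everywhere, and $w(t)\le w(0)\le\operatorname{err}(0)$.

*Width of the enclosure.* We bound $v_H-u_H$ in two ways. First, $F_t(z)-z\le s_0-1$ on $[0,1]$ and $c(0)\le1-s_m$. This gives
$$v_H-u_H\le(s_0-s_m)(1+\ell_-(t)).$$
Second, $F_t(z)-z\le\sum_r\kappa_ry_r(t)$, and $y_r(t)+\int_0^t(\dot y_r)_-=y_r(0)+\int_0^t(\dot y_r)_+$. Moreover,
$$c(0)+\sum_r\kappa_ry_r(0)=\max\Bigl\{\sum_r\kappa_ry_r(0),\,1-s_m\Bigr\}\le s_0-s_m.$$
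This gives $v_H-u_H\le(s_0-s_m)(1+\ell_+(t))$.

Since $s_0-s_m\le2\sinh\beta$, the claimed bound holds for $x_i-u_{[i]}$. The substitution $(x,u)\mapsto(1-x,1-u)$ preserves both networks and $\ell$, and yields the bound for $u_{[i]}-x_i$. For a step response, $\ell_-=0$. ∎

### Proof of Theorem 2

Choose positive $\delta_0,\dots,\delta_m$ with sum $1$ and $\delta_0=\delta_m\ge1/4$. Let $j=\lfloor m/2\rfloor$. Put $k_r=d$ for $r\le j$ and $k'_r=d$ for $r>m-j$, and let all other $k_r,k_r'$ equal $1$. With sources $x_0=0$ and $x_{m+1}=1$, consider
$$\dot x_r=e^{\theta}\Bigl(\frac{x_{r+1}-x_r}{\delta_r}\Bigr)^{k_r}+e^{-\theta}\Bigl(\frac{x_{r-1}-x_r}{\delta_{r-1}}\Bigr)^{k'_r},\qquad1\le r\le m.$$
The network consists of the two copies $\theta=\pm\eta$, and the partition pairs corresponding variables. The quotient is the copy $\theta=0$.

The step response of each copy is nondecreasing and bounded, so it tends to an equilibrium. There the gaps $x_{r+1}-x_r$ have a common sign and sum to $1$. Write them as $\delta_re^{\sigma_r}$. The equilibrium equations become
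$$2\theta+k_r\sigma_r=k'_r\sigma_{r-1}.\tag{4}$$

Let $\Delta_r=\sigma_r-\sigma_{m-r}$. By (4), $\Delta_{r-1}=d\Delta_r+4\theta$ for $1\le r\le j$. Also $\Delta_j=0$ for even $m$, and $\Delta_j=2\theta$ for odd $m$. So $\Delta_0$ does not depend on the $\delta_r$. It is at least $\beta$ for $\theta=\eta$ and at most $-\beta$ for $\theta=-\eta$.

Now let $\delta_1,\dots,\delta_{m-1}\to0$. By (4), each $\sigma_r$ is a fixed increasing function of $\sigma_0$, and $\sigma_0\le\ln4$. Hence the inner gaps tend to $0$. The two outer gaps have ratio $e^{\Delta_0}$, so the equilibrium value of $x_1$ tends to $1/(1+e^{-\Delta_0})$. These limits differ by at least $\tanh(\beta/2)$ between the two copies. ∎

## Appendix B. Proofs for Affine Networks

### Setting

We may assume $\eta_H\le1$, since otherwise Theorem 3 is trivial. Replacing $x_i(0)$ by $u_{[i]}(0)$ changes $x(t)$ by at most $\operatorname{err}(0)$, so assume $\operatorname{err}(0)=0$. The variables in source blocks are then constant. A coupling to a source of value $\phi$ splits as
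$$a(\phi-x_i)=a\phi(1-x_i)+a(1-\phi)(0-x_i),$$
and this preserves (1). We may thus assume exactly two sources, called $\mathsf 0$ and $\mathsf 1$, and $M=m+2$ blocks.

Let $X$ and $Y$ be the Markov chains with rates $a_{ij}$ and $q_{HG}$, and let $P_t$ be the semigroup of $Y$. With $f=u(0)$, we have $u(t)=P_tf$ and $x_i(t)=\mathbb E_if([X_t])$. Below, $f$ is any function from the blocks to $[0,1]$.

The first lemma is a close relative of the steepest increase property of phase-type densities [10, 14]. We claim no novelty for it, but give a direct proof.

**Lemma 1.** $\|\frac d{dt}P_tf\|\le M/(2t)$ *for all $t>0$.*

*Proof.* Let $\pi(t)$ be the law of $Y_t$ from a fixed state. Discard unreachable states, so that $\pi(t)>0$. Put $\xi=\dot\pi/\pi$ and $I=\sum_G\pi_G\xi_G^2$. Differentiation gives
$$-\dot I=\sum_{G\ne G'}\pi_Gq_{GG'}(\xi_{G'}-\xi_G)^2.$$

Sort the states by $\xi$. Let $\Delta_j$ be the successive gaps, and let $J_j$ be the sum of $\dot\pi$ over the states above gap $j$. Since $\sum_G\dot\pi_G=0$,
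$$I=\sum_jJ_j\Delta_j,\qquad 0\le J_j\le\tfrac12\|\dot\pi\|_1\le\tfrac12\sqrt I.$$
The net flux $J_j$ is at most the total upward flux across gap $j$. Hence $-\dot I\ge\sum_jJ_j\Delta_j^2$.

By Cauchy–Schwarz, $I^2\le\frac M2\sqrt I\,(-\dot I)$. So $(I^{-1/2})'\ge1/M$ as long as $I>0$, and $\sqrt I\le M/t$. Finally, $|\dot\pi f|\le\frac12\|\dot\pi\|_1\le\frac12\sqrt I$. ∎

### Excursions of the quotient

Fix a non-source block $H$, with hitting time $\tau$. Define the finite measure of excursion lengths on $(0,\infty]$, its tail, and its integrated tail:
$$\nu(dz)=\sum_{G\ne H}q_{HG}\,\mathbb P_G(\tau\in dz),\qquad\bar\nu(r)=\nu((r,\infty]),\qquad\mu(r)=1+\int_0^r\bar\nu(s)\,ds.$$
The measure $\nu$ has no atom at a finite point. The function $\mu$ is nondecreasing and concave, $\mu(r)/r$ is decreasing, and $\bar\nu(r)\le\mu(r)/r$.

Let $g(r)=P_rf(H)$ for $r\ge0$, and $g=0$ on $[-\infty,0)$. For a function $\varphi$, set
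$$\mathcal L\varphi(r)=\varphi'(r)+\int\bigl(\varphi(r)-\varphi(r-z)\bigr)\nu(dz).$$
The backward equation and the strong Markov property at $\tau$ give, for $r>0$,
$$\mathcal Lg(r)=\sum_{G\neq H}q_{HG}\,\mathbb E_G[f(Y_r);\tau>r]\in[0,\bar\nu(r)].\tag{5}$$

**Lemma 2.** $\int_{(0,r/2]}(g(r)-g(r-z))^2\,\nu(dz)\lesssim\mu(r)/r$ *for all $r>0$.*

*Proof.* Let $\chi$ be a $C^1$ cutoff with values in $[0,1]$, equal to $0$ below $r/4$ and to $1$ above $r/2$, with $|\chi'|\le8/r$. For $\varphi=\chi g$,
$$\mathcal L\varphi(s)=\chi(s)\mathcal Lg(s)+\chi'(s)g(s)+\int(\chi(s)-\chi(s-z))\,g(s-z)\,\nu(dz).$$
By (5), $\|\mathcal L\varphi\|\le\bar\nu(r/4)+\frac8r\bigl(1+\int\min(z,r)\,\nu(dz)\bigr)\le12\mu(r)/r$.

Next we derive a reverse Poincaré inequality, in the sense of [1]. Let $(\zeta_j)$ be a Poisson process on $(0,\infty]$ with intensity $\sigma\nu$. For bounded $\psi$ vanishing at $-\infty$, put
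$$T_\sigma\psi(s)=\mathbb E\,\psi\Bigl(s-\sigma-\sum_j\zeta_j\Bigr),\qquad|\nabla\psi|(s)=\|\psi(s)-\psi(s-\cdot)\|_{L^2(\nu)}.$$
For bounded $h$, the Mecke formula [6] gives
$$\mathbb E\Bigl[\psi\Bigl(s-\sigma-\sum_j\zeta_j\Bigr)\Bigl(\sum_jh(\zeta_j)-\sigma\!\int h\,d\nu\Bigr)\Bigr]=\sigma\!\int h(z)\bigl(T_\sigma\psi(s-z)-T_\sigma\psi(s)\bigr)\nu(dz).$$
The centered sum has variance $\sigma\int h^2d\nu$. Cauchy–Schwarz and duality yield $|\nabla T_\sigma\psi|\le\|\psi\|/\sqrt\sigma$.

The semigroup $T_\sigma$ has generator $-\mathcal L$, so $\varphi=T_\sigma\varphi+\int_0^\sigma T_{\sigma'}\mathcal L\varphi\,d\sigma'$. Therefore
$$|\nabla\varphi|\le\sigma^{-1/2}+2\sigma^{1/2}\|\mathcal L\varphi\|.$$
Take $\sigma=r/\mu(r)$ and evaluate at $r$, noting that $\varphi=g$ on $[r/2,r]$. ∎

The effect of a perturbation at $H$, when time $r$ remains, is measured by
$$\Gamma(r)=\sup_f\sum_{G\neq H}q_{HG}\,|P_rf(G)-P_rf(H)|.$$
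This function is bounded, and nonincreasing by the semigroup property.

**Lemma 3.** *Let $t>0$ and $\omega(r)=1/\mu(\max(r,t/M))$. Then $\int_0^t\Gamma(r)\omega(r)\,dr\lesssim\sqrt M$.*

*Proof.* *Step 1: an averaging kernel.* Let $\alpha=1/24$ and $D(s)=1+\int_{(0,s]}z\,\nu(dz)$. The function $D$ is continuous and at most $\mu$. Let $z_j=\inf\{s\ge0:D(s)=(1+\alpha)^j\}$, with $\inf\emptyset=\infty$.

Fix $r>0$. Let $z_j$ be the first of these numbers that exceeds $\alpha r/M$, and put $\rho=\min(z_j,r/4)$. Then $D(\rho)\le(1+\alpha)D(\alpha r/M)$. Hence the probability measure
$$K(ds)=\frac{\delta_0(ds)+\nu((s,\rho])\,ds}{D(\rho)}\qquad\text{on }[0,\rho],$$
where $\delta_0$ is the unit mass at $0$, has mass at most $\alpha$ beyond $\alpha r/M$. For $s\ge r/4$ let $w_s=\int P_{s-s'}f\,K(ds')$. This is again a solution of the quotient with values in $[0,1]$.

By Lemma 1,
$$\|P_{r/2}f-w_{r/2}\|\le\frac{\alpha r}{M}\cdot\frac{2M}{r}+\alpha=3\alpha.$$
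The values of this difference lie in an interval of length $1/4$. So $P_rf-w_r$ contributes at most $\Gamma(r/2)/4$ to the sum defining $\Gamma(r)$.

*Step 2: the averaged solution.* Write $\gamma(s)=w_s(H)$. Stopping $Y$ at $\min(\tau,r/4)$ shows that $w_r$ contributes at most
$$\bar\nu(r/4)+\int_{(0,r/4]}|\gamma(r)-\gamma(r-z)|\,\nu(dz).\tag{6}$$
By Cauchy–Schwarz and Lemma 2,
$$B:=\sup_{3r/4\le s\le r}\int_{(\rho,r/4]}|g(s)-g(s-z)|\,\nu(dz)\lesssim\sqrt{\nu((\rho,r/4])\,\mu(r)/r}.$$
Since $\gamma$ is an average of translates of $g$, the part $z>\rho$ of the integral in (6) is at most $B$. The part $z\le\rho$ is at most $D(\rho)\sup_{[3r/4,r]}|\gamma'|$. The kernel was chosen so that
$$D(\rho)\gamma'(s)=g'(s)+\int_{(0,\rho]}(g(s)-g(s-z))\,\nu(dz).$$
By (5), this has modulus at most $B+2\bar\nu(r/4)$ for $s\in[3r/4,r]$. Altogether, for an absolute constant $C_1$,
$$\Gamma(r)\le\tfrac14\Gamma(r/2)+3\bar\nu(r/4)+C_1\sqrt{\nu((\rho,r/4])\,\mu(r)/r}.\tag{7}$$

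*Step 3: integration.* Integrate (7) against $\omega$ over $(0,t)$. Since $\omega$ is nonincreasing, the first term contributes at most half of the left side and can be absorbed. The second contributes at most $12\int_0^t\mu'\omega\le12(1+\ln M)$, because $\mu(t)\le M\mu(t/M)$.

For $i\geq 1$, the finite part of $(z_i,z_{i+1}]$ has $\nu$-measure at most $D(z_i)/z_i$. Splitting at $t/M$ therefore gives
$$\nu((\rho,r/4])\le\frac{M\mu(r)}t+\sum_{i:\ \alpha r/M<z_i\le t/M}\frac{D(z_i)}{z_i}.$$
So the square root in (7), multiplied by $\omega(r)$, is at most
$$\sqrt{\frac M{tr}}+\sum_{i:\ \alpha r/M<z_i\le t/M}\sqrt{\frac{D(z_i)}{\mu(t/M)}}\;\frac1{\sqrt{z_ir}}.$$
The first term integrates to $2\sqrt M$. Term $i$ is present only for $r<Mz_i/\alpha$, so it integrates to at most $2\sqrt{M/\alpha}\,\sqrt{D(z_i)/\mu(t/M)}$. The numbers $D(z_i)=(1+\alpha)^i$ that occur are at most $\mu(t/M)$. The sum over $i$ is thus geometric and $\lesssim\sqrt M$. ∎

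**Lemma 4.** *Let $p(s)=\mathbb P_H(Y_s=H)$ and $U(R)=\int_0^Rp(s)\,ds$, where $R>0$.*

(a) $R/\mu(R)\le U(R)\le2R/\mu(R)$.

(b) *If $\mu(R)\le\mu(t/M)/768$, then $\mathbb P_H(Y\text{ visits }H\text{ during }[t-R,t])\le1/4$.*

*Proof.* Decomposing at the last exit from $H$ gives $1=p(s)+\int_0^sp(s')\bar\nu(s-s')\,ds'$. Integration yields $T=\int_0^Tp(s)\mu(T-s)\,ds$. The choices $T=R$ and $T=2R$ prove (a).

For (b), let $W=t/(8M)$. Then $\mu(W)\ge96\mu(R)$, so $R<W$. Let $\varphi(s)$ be the probability of a visit during $[s,s+R]$. By the strong Markov property, $\varphi(s)U(R)\le\int_s^{s+2R}p$. For the same reason, the integral of $p$ over any interval of length $3W$ is at most $U(3W)$. The mean of $\varphi$ over $[t-R,t-R+W]$ is therefore at most
$$\frac{2R\,U(3W)}{W\,U(R)}\le\frac{12\mu(R)}{\mu(W)}\le\frac18.$$
The function $\varphi$ has the form $P_sf(H)$, and $t-R\ge t/2$. Lemma 1 gives $|\varphi'|\le M/t$ on this interval. Hence $\varphi(t-R)\le\frac18+WM/t=\frac14$. ∎

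### Proof of Theorem 3

Lemma 4 concerns $Y$, whereas the error accumulates along $X$. We transfer it to $X$ by a bootstrap on the time horizon.

Fix $A>0$. Let $\mathcal C$ consist of all pairs of an affine network and a quotient with $m$ non-source blocks, two sources, tolerances $(\eta_H)$, and
$$\sum_{G\ne[i]}\Bigl|\sum_{j\in G}a_{ij}-q_{[i]G}\Bigr|\le A\qquad\text{for all }i.$$
The given pair belongs to $\mathcal C$ if $A$ is large. Let $E(T)$ be the supremum of $|\mathbb E_if([X_t])-P_tf([i])|$ over $\mathcal C$, over $i$ and $f$, and over $t\le T$. The Markov property gives $E(2T)\le2E(T)$.

Dynkin's formula, applied to $P_{t-s}f([X_s])$, gives $E(T)\le AT$. Since $e^{\eta_H}-1\le2\eta_H$, it also gives
$$|\mathbb E_if([X_t])-P_tf([i])|\le2\sum_H\eta_H\,\mathbb E_i\int_0^t\mathbf 1_{\{X_s\in H\}}\,\Gamma_H(t-s)\,ds,\tag{8}$$
where $\Gamma_H$ is the function $\Gamma$ of block $H$.

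**Claim.** *If $E(T)\le1/8$, then $E(T)\le E_*:=C_2\sqrt m\sum_H\eta_H$, with $C_2$ absolute.*

The claim implies the theorem. If $E_*>1/16$, the error is at most $1<16E_*$. Otherwise start from a small $T$ with $E(T)\le1/16$. Then $E(2T)\le1/8$, so $E(2T)\le E_*\le1/16$, and the horizon can be doubled indefinitely.

To prove the claim, fix a pair in $\mathcal C$ and a non-source block $H$.

*Transfer.* Place Poisson marks at rate $\theta$ while a chain is in $H$. Modify the pair as follows: redirect to $\mathsf 0$ all transitions into $\mathsf 1$, and add a transition of rate $\theta$ from $H$, and from each of its variables, to $\mathsf 1$. The modified pair lies in $\mathcal C$. From a non-source state, its probability of being in $\mathsf 1$ at time $R$ is the original probability of a mark by time $R$.

For $R\le T$, the probabilities of a mark by time $R$ thus differ by at most $1/8$ between $X$ started at $i$ and $Y$ started at $[i]$. Letting $\theta\to\infty$, the same holds for the probabilities of a visit to $H$ by time $R$.

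Take $\theta=\mu(R)/(8R)$. By Lemma 4(a), $Y$ receives a mark by time $R$ with probability at most $1/4$. So $X$ does with probability at most $1/2$, from every state. Restarting at each mark shows that $X$ receives at most $\sum_{j\ge1}2^{-j}=1$ mark in expectation. Hence
$$\mathbb E_i\int_0^R\mathbf 1_{\{X_s\in H\}}\,ds\le\frac{8R}{\mu(R)}\qquad\text{for all $i$ and all } R\le T.\tag{9}$$

*Summation.* Let $V<\infty$ be the supremum over $i$ and $t\le T$ of the expectation for $H$ in (8). By the strong Markov property it suffices to consider $i\in H$. Choose $R$ with $\mu(R)=\mu(t/M)/768$ if this value exceeds $1$, and put $R=0$ otherwise.

If $R>0$, then $X$ visits $H$ during $[t-R,t]$ with probability at most $\frac14+\frac18+\frac18=\frac12$. This uses Lemma 4(b), the bound $E(T)\le1/8$ on $[0,t-R]$, and the transfer on $[t-R,t]$. In either case the times in $[t-R,t]$ contribute at most $V/2$.

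Cover the remaining times by the windows $r_j\le t-s\le2r_j$, where $r_j=2^{-j}t$, $j\ge1$ and $2r_j>R$. For these, $\mu(r_j)\ge\mu(t/M)/1536$. By (9) and the monotonicity of $\Gamma$ and $\omega$, window $j$ contributes at most
$$\frac{8r_j\Gamma(r_j)}{\mu(r_j)}\lesssim\int_{r_j/2}^{r_j}\Gamma(r)\omega(r)\,dr.$$
Lemma 3 now gives $V\le V/2+O(\sqrt M)$. So $V\lesssim\sqrt m$, and (8) proves the claim. ∎

### Proof of Corollary 1

The vectors $x(t)$ and $u(t)$ are the laws of $X_t$ and $Y_t$, for the chains with the given rates. Average Theorem 3 over the initial state, and let $f$ be the indicator of the blocks where the difference is positive. ∎

### Proof of Theorem 4

In each case the network consists of an unperturbed and a perturbed copy of the quotient, with corresponding variables paired.

For $m$ below any fixed bound, give a block of largest tolerance the equation $\dot u=1-u$ with $u(0)=0$, and multiply its coefficient by $e^\eta$ in the perturbed copy. At $t=1$ the copies differ by $\gtrsim\eta$. The other blocks are attached to the source without perturbation.

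For large $m$, let $k$ be the largest even number with $2k+1\le m$. Let $\eta_1,\dots,\eta_k$ be the $k$ largest tolerances. Their sum $S$ is at least $\frac13\sum_H\eta_H$, and we may assume $S>0$.

*A cycle.* Consider the chain $C_1\to\dots\to C_k\to Z_0\to C_1$. The states $C_j$ have mean holding time $1$, and $Z_0$ has mean holding time $h\le\sqrt k$. Put
$$N=\lfloor k/1000\rfloor,\qquad h_0=\sqrt k,\qquad h_1=h_0-\frac k{2N},\qquad t=N(k+h_0)+\frac k4.$$
For large $k$ we have $h_1>0$ and $\ln(h_0/h_1)\lesssim k^{-1/2}$. Let $\Phi(h)$ be the probability, starting from $C_1$, of being in $\{C_1,\dots,C_{k/2}\}$ at time $t$.

The time $T_j$ needed for $N$ rounds and $j\le k$ further steps has mean $N(k+h)+j$ and variance at most $3k^2/1000$. For $h=h_0$, the means of $T_0$ and $T_{k/2}$ are $t-k/4$ and $t+k/4$. For $h=h_1$, these are the means of $T_{k/2}$ and $T_k$. Chebyshev's inequality gives $\Phi(h_0)\ge0.9$ and $\Phi(h_1)\le0.1$.

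Divide $[\ln h_1,\ln h_0]$ into the fewest equal pieces of length at most $S/2$. One piece yields $h'<h$ with
$$\ln(h/h')\le S/2,\qquad|\Phi(h)-\Phi(h')|\gtrsim\min\{1,\sqrt k\,S\}.\tag{10}$$

*Realizing both holding times.* We use a ladder of the kind familiar from kinetic proofreading (see [11]). Replace $Z_0\to C_1$ by a transition $Z_0\to Z_1$ of rate $2^k/h$. For $1\le j\le k$, let $Z_j$ move to $Z_{j+1}$ at rate $Le^{\theta\eta_j}$ and to $Z_0$ at rate $Le^{-\theta\eta_j}$, where $Z_{k+1}=C_1$. Give any unused block an unperturbed transition to $C_1$.

An attempt to climb the ladder succeeds with probability $2^{-k}\prod_j(1+\tanh\theta\eta_j)$. The total time in $Z_0$ per round is therefore exponential with mean $h/\prod_j(1+\tanh\theta\eta_j)$. This equals $h$ for $\theta=0$. Since $\ln(1+\tanh y)\ge y/2$ on $[0,1]$, it equals $h'$ for some $\theta\in[0,1]$.

These two values of $\theta$ define the two copies, and (1) holds. As $L\to\infty$, the time per round spent in $Z_1,\dots,Z_k$ tends to $0$ in probability. Take as initial condition the indicator of $\{C_1,\dots,C_{k/2}\}$. The two variables of block $C_1$ then tend at time $t$ to $\Phi(h)$ and $\Phi(h')$. A large finite $L$ and (10) finish the proof. ∎

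## References

1. Bakry, D., Gentil, I., Ledoux, M.: *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014)
2. Cardelli, L., Tribastone, M., Tschaikowski, M., Vandin, A.: Symbolic computation of differential equivalences. In: POPL (2016)
3. Cardelli, L., Tribastone, M., Tschaikowski, M., Vandin, A.: Guaranteed error bounds on approximate model abstractions through reachability analysis. arXiv:1807.06888 (2018)
4. Cardelli, L., Squillace, G., Tribastone, M., Tschaikowski, M., Vandin, A.: Formal lumping of polynomial differential equations through approximate equivalences. J. Log. Algebr. Methods Program. 134, 100876 (2023)
5. Hendrickx, J.M., Tsitsiklis, J.N.: Convergence of type-symmetric and cut-balanced consensus seeking systems. IEEE Trans. Autom. Control 58 (2013)
6. Last, G., Penrose, M.: *Lectures on the Poisson Process*. Cambridge University Press (2017)
7. Leguizamon-Robayo, A., Jiménez-Pastor, A., Tribastone, M., Tschaikowski, M., Vandin, A.: Approximate constrained lumping of chemical reaction networks. arXiv:2411.14242 (2024)
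8. Michel, F., Siegle, M.: Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618 (2024)
9. O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65 (1993)
10. O'Cinneide, C.A.: Phase-type distributions: open problems and a few properties. Stochastic Models 15 (1999)
11. Owen, J.A., Horowitz, J.M.: Size limits sensitivity in all kinetic schemes. arXiv:2112.07777 (2021)
12. Spork, T., Baier, C., Katoen, J.-P., Klüppelholz, S., Piribauer, J.: Approximate probabilistic bisimulation for continuous-time Markov chains. arXiv:2505.15587 (2025)
13. Tschaikowski, M., Tribastone, M.: Approximate reduction of heterogeneous nonlinear models with differential hulls. IEEE Trans. Autom. Control (2016)
14. Yao, R.: A proof of the steepest increase conjecture of a phase-type density. Stochastic Models 18 (2002)
15. Zeifman, A., Korolev, V., Satin, Y.: Two approaches to the construction of perturbation bounds for continuous-time Markov chains. arXiv:1911.03355 (2019)
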